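# A short proof of the $N^{-2/3}$ rate of alternating mirror descent-ascent for mean-field min-max problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lascu, Majka and Szpruch showed that, for convex-concave games on spaces of measures, mirror descent-ascent (MDA) converges at rate $\mathcal O(N^{-1/2})$ with simultaneous updates and at rate $\mathcal O(N^{-2/3})$ with alternating updates. We give a short, self-contained proof. The alternating rate follows from one application of the trapezoidal rule to a function of one real variable. Bregman commutators, dual Bregman divergences and biconjugation are not needed. The constants improve, and the stepsize restriction disappears. Like the original proof, ours uses that the mirror steps attain the supremum defining the conjugate of the mirror potential. We state this condition explicitly and show by an example that no proof can omit it.

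## 1 Introduction

Several problems in machine learning, including the training of generative adversarial networks [5], become convex-concave games when the players choose probability measures instead of points. MDA is a basic method for such games, and its speed depends on the order of play. Lascu, Majka and Szpruch [7] proved that taking turns improves the guarantee from $\mathcal O(N^{-1/2})$ to $\mathcal O(N^{-2/3})$, even for nonlinear payoffs.

Their proof expresses the error through the asymmetry of a Bregman divergence on measures. It then develops a duality theory to carry this asymmetry to a function space, where it can be estimated. In this work we show that a scalar argument about a single step of a single player suffices.

### 1.1 Notation and setup

Let $\mathcal X\subseteq\mathbb R^d$. We write $\mathcal P(\mathcal X)$, $\mathcal M(\mathcal X)$ and $C_b(\mathcal X)$ for the probability measures, finite signed measures and bounded continuous functions on $\mathcal X$, and set $\langle g,m\rangle:=\int g\,\mathrm dm$. For probability measures $m,m'$,
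$$|\langle g,m-m'\rangle|\le 2\|g\|_\infty\operatorname{TV}(m,m')\le 2\|g\|_\infty .$$

Let $\mathcal C,\mathcal D\subseteq\mathcal E\subseteq\mathcal P(\mathcal X)$ be nonempty convex sets. For the game $\min_{\nu\in\mathcal C}\max_{\mu\in\mathcal D}F(\nu,\mu)$, the Nikaidô-Isoda error is
$$\operatorname{NI}(\bar\nu,\bar\mu):=\sup_{\nu\in\mathcal C,\ \mu\in\mathcal D}\big\{F(\bar\nu,\mu)-F(\nu,\bar\mu)\big\}.$$

**Definition 1.1 (Flat derivative and Bregman divergence).** Let $\mathcal K\subseteq\mathcal P(\mathcal X)$ be convex. A function $G:\mathcal K\to\mathbb R$ is flat differentiable if for each $m\in\mathcal K$ there is $G'(m)\in C_b(\mathcal X)$ such that
$$\lim_{\varepsilon\downarrow0}\frac{G(m+\varepsilon(u-m))-G(m)}{\varepsilon}=\langle G'(m),u-m\rangle\qquad\text{for all }u\in\mathcal K .$$
Its Bregman divergence is $D_G(u,m):=G(u)-G(m)-\langle G'(m),u-m\rangle$.

Adding a constant to $G'(m)$ gives another version of the derivative, and we impose no normalization. Throughout, the mirror potential $h:\mathcal E\to\mathbb R$ is flat differentiable. So is $F$ in each variable, with derivatives $\frac{\delta F}{\delta\nu}$ and $\frac{\delta F}{\delta\mu}$.

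### 1.2 Simultaneous and alternating MDA

Fix $\tau>0$. The *mirror step* from $m\in\mathcal K$ for a loss $G$ on $\mathcal K\in\{\mathcal C,\mathcal D\}$ is
$$m^+=\operatorname{Step}_{\mathcal K}(G,m):=\operatorname*{argmin}_{\rho\in\mathcal K}\big\{\tau\langle a,\rho-m\rangle+D_h(\rho,m)\big\},\qquad a:=G'(m).\tag{1}$$
As in [7], the minimizers are assumed to exist. Both algorithms start at $(\nu^0,\mu^0)\in\mathcal C\times\mathcal D$ and run for $n=0,\dots,N-1$.

**Algorithm 1 (Simultaneous MDA).** Set
$$\nu^{n+1}=\operatorname{Step}_{\mathcal C}\big(F(\cdot,\mu^n),\nu^n\big),\qquad \mu^{n+1}=\operatorname{Step}_{\mathcal D}\big(-F(\nu^{n},\cdot),\mu^n\big).$$
Output $(\bar\nu,\bar\mu)=\frac1N\sum_{n=0}^{N-1}(\nu^n,\mu^n)$.

**Algorithm 2 (Alternating MDA).** Set
$$\nu^{n+1}=\operatorname{Step}_{\mathcal C}\big(F(\cdot,\mu^n),\nu^n\big),\qquad \mu^{n+1}=\operatorname{Step}_{\mathcal D}\big(-F(\nu^{n+1},\cdot),\mu^n\big).$$
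Output $(\bar\nu,\bar\mu)=\frac1N\sum_{n=0}^{N-1}(\nu^{n+1},\mu^n)$.

If $f$ is any version of $h'(m)$, then (1) says that $m^+$ maximizes $\langle f-\tau a,\cdot\rangle-h$ over $\mathcal K$. The derivative of this function at $m^+$ towards any $u\in\mathcal K$ is therefore nonpositive:
$$\langle f-\tau a,u-m^+\rangle\le\langle h'(m^+),u-m^+\rangle .\tag{2}$$

### 1.3 Our contribution

- We prove the main result of [7], the alternating rate in their Theorem 3.5, from one short lemma. The idea is to place $D_h(u,m)$ and an upper bound for $D_h(u,m^+)$ on the graph of one scalar function. That function is a supremum of lines, so its values and slopes at both ends of the step can be read off directly.
- We do not need the restriction $\tau L\le\frac12$ of [7]. Our bound has smaller constants and does not involve $|F(\nu^0,\mu^0)|$.
- The proof in [7] uses a link between the mirror steps and the conjugate $h^*$ that is not listed in the statement of the theorem. We record the part we need as Assumption 3.4. Appendix A shows that it follows from the identities used in [7]. Appendix B shows that the statement is false without it.

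For completeness, Section 2 gives the classical proof of the simultaneous rate. The alternating proof does not depend on it.

### 1.4 Related works

Mirror descent is due to Nemirovski and Yudin [11]. Its simultaneous saddle-point analysis can be found in [2]. Bailey, Gidel and Piliouras [1] found a conserved modified energy for unconstrained alternating gradient descent-ascent. Wibisono, Tao and Piliouras [13] extended this energy to Legendre potentials and obtained the $N^{-2/3}$ rate for finite-dimensional bilinear games.

The closest works, and the shortest earlier arguments we know, are [13] and the analysis of Hedge by Hait, Li, Luo and Zhang [4, Section 3]. The latter derives a regret identity containing the commutator $D_h(m,m^+)-D_h(m^+,m)$, rewrites the commutator in dual variables, and applies a third-order estimate from [13]. The proof in [7] follows this route for measures and nonlinear payoffs.

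Several ingredients of our proof come from earlier work.

- Charging a loss at both ends of a step is the *alternating regret* of [1, 13, 3, 4]. The cancellation between the two players is also theirs.
- In [13] the dual commutator is already written in the form of a trapezoidal error, and the constant $\frac1{12}$ appears there.
- Our scalar function is the Fenchel coupling of [8] restricted to a line. This coupling is used for alternating updates in [10].

What is new is the direct derivation of the one-step inequality from two tangent lines, which makes the primal-dual apparatus unnecessary.

Faster rates are known for finite-dimensional bilinear games, under higher-order smoothness [6, 10] or for Euclidean steps on simplices [9]. They are also known for modified algorithms [12, 14]. These results do not cover the theorem considered here.

## 2 Convergence of the simultaneous MDA Algorithm 1

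The following assumptions of [7] are used for both algorithms.

**Assumption 2.1 (Strong convexity of $h$).** There is $\alpha>0$ such that $D_h(u,m)\ge\frac\alpha2\operatorname{TV}^2(u,m)$ for all $u,m\in\mathcal E$.

In [7] this is assumed in the form
$$h(m+\varepsilon(u-m))-h(m)\le\varepsilon\big(h(u)-h(m)\big)-\tfrac\alpha2\varepsilon(1-\varepsilon)\operatorname{TV}^2(u,m).$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives our form.

**Assumption 2.2 (Convexity-concavity of $F$).** $D_{F(\cdot,\mu)}\ge0$ and $D_{-F(\nu,\cdot)}\ge0$ for all $\nu\in\mathcal C$ and $\mu\in\mathcal D$.

**Assumption 2.3 (Bounded flat derivatives).** $\|\frac{\delta F}{\delta\nu}(\nu,\mu)\|_\infty\le C_1$ and $\|\frac{\delta F}{\delta\mu}(\nu,\mu)\|_\infty\le C_2$ on $\mathcal C\times\mathcal D$.

We also suppose that
$$\Delta:=\sup_{\nu\in\mathcal C}D_h(\nu,\nu^0)+\sup_{\mu\in\mathcal D}D_h(\mu,\mu^0)<\infty .$$
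For a fixed pair $(\nu,\mu)\in\mathcal C\times\mathcal D$ we write $V_n:=D_h(\nu,\nu^n)+D_h(\mu,\mu^n)$. Thus $V_n\ge0$ and $V_0\le\Delta$.

**Theorem 2.4 (Simultaneous MDA; [7, Theorem 2.5]).** *Under Assumptions 2.1–2.3, the output of Algorithm 1 satisfies*
$$\operatorname{NI}(\bar\nu,\bar\mu)\le\frac{\Delta}{N\tau}+\frac{2\tau}{\alpha}(C_1^2+C_2^2).$$
*For $\tau=\Theta(N^{-1/2})$, this is $\mathcal O(N^{-1/2})$.*

### 2.1 Proof of Theorem 2.4

Consider a step (1) with $\|a\|_\infty\le C$, and put $r:=\operatorname{TV}(m,m^+)$. Expanding the divergences and using (2), we get
$$D_h(u,m)-D_h(u,m^+)-D_h(m^+,m)=\langle h'(m^+)-f,u-m^+\rangle\ge\tau\langle a,m^+-u\rangle .$$
Moreover,
$$\tau\langle a,m-m^+\rangle-D_h(m^+,m)\le2\tau Cr-\frac\alpha2r^2\le\frac{2\tau^2C^2}{\alpha}.$$
Together with the convexity of $G$, these give
$$G(m)-G(u)\le\langle a,m-u\rangle\le\frac{D_h(u,m)-D_h(u,m^+)}\tau+\frac{2\tau C^2}\alpha .$$
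Adding this inequality for the two players yields
$$F(\nu^n,\mu)-F(\nu,\mu^n)\le\frac{V_n-V_{n+1}}\tau+\frac{2\tau}\alpha(C_1^2+C_2^2).$$
Average over $n$, apply Jensen's inequality, and take the supremum over $(\nu,\mu)$. $\square$

## 3 Convergence of the alternating MDA Algorithm 2

We now regard $h$ as defined on $\mathcal M(\mathcal X)$. The value $+\infty$ is allowed outside $\mathcal E$, as the standard examples require.

**Definition 3.1 (Convex conjugate).** For $g\in C_b(\mathcal X)$, let
$$h^*(g):=\sup_{\rho\in\mathcal M(\mathcal X)}\{\langle g,\rho\rangle-h(\rho)\}.$$
We say that $\rho$ *attains* $h^*(g)$ if it achieves this supremum.

**Assumption 3.2 (Relative smoothness of $F$).** There is $L\ge0$ such that $D_{F(\cdot,\mu)}\le LD_h$ and $D_{-F(\nu,\cdot)}\le LD_h$ for all $\nu\in\mathcal C$ and $\mu\in\mathcal D$.

**Assumption 3.3 (Third-order smoothness of $h^*$).** The function $h^*$ is finite and three times Fréchet differentiable, and $|\nabla^3h^*(f)[g,g,g]|\le L_{h^*}\|g\|_\infty^3$ for all $f,g\in C_b(\mathcal X)$.

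These are Assumptions 3.3 and 3.4 of [7], with $L=\max\{L_\nu,L_\mu\}$. The supremum in $h^*$ runs over $\mathcal M(\mathcal X)$, while the steps optimize over $\mathcal C$ or $\mathcal D$. The two are identified in [7, Appendix G], and we state the identification explicitly.

**Assumption 3.4 (Compatibility, implicit in [7]).** For each step (1) of the algorithm, there is a version $f$ of $h'(m)$ such that $m$ attains $h^*(f)$ and $m^+$ attains $h^*(f-\tau a)$.

This holds automatically when the conjugate is taken over the feasible set, as in [13, 4]. It also holds in the entropy and $\chi^2$ settings of [7]; see Appendix A.

**Theorem 3.5 (Alternating MDA).** *Let Assumptions 2.1–2.3 and 3.2–3.4 hold, and set*
$$\kappa(C):=\frac{L_{h^*}C^3}{12}+\frac{4LC^2}{\alpha},\qquad K:=\kappa(C_1)+\kappa(C_2).$$
*For every $\tau>0$ and $N\ge1$, the output of Algorithm 2 satisfies*
$$\operatorname{NI}(\bar\nu,\bar\mu)\le\frac{\Delta}{N\tau}+K\tau^2+\frac{C_1+C_2}{N}.\tag{3}$$
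*In particular, if $c_1N^{-1/3}\le\tau\le c_2N^{-1/3}$ with $c_1,c_2>0$, then*
$$\operatorname{NI}(\bar\nu,\bar\mu)\le\frac{\Delta/c_1+Kc_2^2+C_1+C_2}{N^{2/3}}.$$

**Remark 3.6 (Constants).** The corresponding estimate in [7, Appendix A] requires $\tau L\le\frac12$. It has $\frac18$ and $16$ in place of our $\frac1{12}$ and $4$, and an additional term $|F(\nu^0,\mu^0)|/N$.

### 3.1 Proof of Theorem 3.5

**Lemma 3.7 (One step).** *Consider a step (1) of either player, with $\|a\|_\infty\le C$. For every $u\in\mathcal K$,*
$$\frac{G(m)+G(m^+)}2-G(u)\le\frac{D_h(u,m)-D_h(u,m^+)}{\tau}+\kappa(C)\,\tau^2 .$$

*Proof.* Take $f$ from Assumption 3.4. For $t\in\mathbb R$, define
$$\phi(t):=h^*(f-ta)-\langle f-ta,u\rangle+h(u)=\sup_{\rho}\big\{h(u)-h(\rho)-\langle f-ta,u-\rho\rangle\big\}.$$
The first expression and Assumption 3.3 give $|\phi'''|\le L_{h^*}C^3$. The second shows that $\phi$ is a supremum of lines indexed by $\rho$.

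By Assumption 3.4, the line $\rho=m$ touches $\phi$ at $t=0$, and the line $\rho=m^+$ touches it at $t=\tau$. A line touching a differentiable function from below is tangent to it. Hence
$$\begin{aligned}\phi(0)&=D_h(u,m), &\qquad \phi'(0)&=\langle a,u-m\rangle,\\ \phi(\tau)&\ge D_h(u,m^+), &\qquad \phi'(\tau)&=\langle a,u-m^+\rangle,\end{aligned}$$
where the inequality is (2). Two integrations by parts give the trapezoidal rule
$$\phi(\tau)-\phi(0)=\frac\tau2\big(\phi'(0)+\phi'(\tau)\big)-\frac12\int_0^\tau t(\tau-t)\,\phi'''(t)\,\mathrm dt .$$
Substituting the four relations and dividing by $\tau$, we obtain
$$\Big\langle a,\frac{m+m^+}2-u\Big\rangle\le\frac{D_h(u,m)-D_h(u,m^+)}\tau+\frac{L_{h^*}C^3}{12}\tau^2 .\tag{4}$$

It remains to pass from $a$ to $G$. Put $\delta:=D_h(m^+,m)$. Convexity gives $G(m)-G(u)\le\langle a,m-u\rangle$, and relative smoothness gives $G(m^+)-G(m)\le\langle a,m^+-m\rangle+L\delta$. Adding half of the second inequality to the first,
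$$\frac{G(m)+G(m^+)}2-G(u)\le\Big\langle a,\frac{m+m^+}2-u\Big\rangle+\frac L2\,\delta .\tag{5}$$
Finally, comparing $m^+$ with the candidate $m$ in (1) gives
$$\delta\le\tau\langle a,m-m^+\rangle\le2\tau C\sqrt{2\delta/\alpha},$$
so $\delta\le8\tau^2C^2/\alpha$. Inserting this bound and (4) into (5) proves the lemma. $\square$

*Proof of Theorem 3.5.* Fix $(\nu,\mu)\in\mathcal C\times\mathcal D$ and write $F_n:=F(\nu^n,\mu^n)$. Apply Lemma 3.7 to the two steps of round $n$, with $u=\nu$ and $u=\mu$ respectively. The left-hand sides are
$$\frac{F_n+F(\nu^{n+1},\mu^n)}2-F(\nu,\mu^n)\qquad\text{and}\qquad F(\nu^{n+1},\mu)-\frac{F(\nu^{n+1},\mu^n)+F_{n+1}}2 .$$
The intermediate payoff $F(\nu^{n+1},\mu^n)$ cancels in their sum, and therefore
$$F(\nu^{n+1},\mu)-F(\nu,\mu^n)\le\frac{V_n-V_{n+1}}\tau+\frac{F_{n+1}-F_n}2+K\tau^2 .$$
Averaging over $n$ and applying Jensen's inequality gives
$$F(\bar\nu,\mu)-F(\nu,\bar\mu)\le\frac{\Delta}{N\tau}+\frac{F_N-F_0}{2N}+K\tau^2 .$$
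By Assumptions 2.2 and 2.3, passing through $F(\nu^0,\mu^N)$,
$$F_N-F_0\le\Big\langle\frac{\delta F}{\delta\nu}(\nu^N,\mu^N),\nu^N-\nu^0\Big\rangle+\Big\langle\frac{\delta F}{\delta\mu}(\nu^0,\mu^0),\mu^N-\mu^0\Big\rangle\le2(C_1+C_2).$$
Taking the supremum over $(\nu,\mu)$ proves (3). $\square$

**Remark 3.8 (About the proof).** The table shows what replaces each part of the argument in [7].

| In [7] | Here |
|---|---|
| Three-point lemma and optimality conditions in equality form | Inequality (2) |
| Splitting divergences into symmetric parts and commutators | Not needed |
| Dual divergence, first variation of $h^*$, Fenchel–Moreau theorem and transport identity | Two tangent lines of $\phi$ |
| Comparison of two Taylor expansions in $C_b(\mathcal X)$ | Scalar trapezoidal rule |
| Displacement lemma under $\tau L\le\frac12$ | Comparing $m^+$ with $m$ in (1) |

## Appendix

The appendix concerns only the scope of Assumption 3.4. The proofs above do not use it.

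## A Verification of Assumption 3.4

**The setting of the proof in [7].** With $f^n=h'(\nu^n)$, Appendices A and G of [7] use the two identities
$$\nu^n=\operatorname*{argmax}_{\rho\in\mathcal M(\mathcal X)}\{\langle f^n,\rho\rangle-h(\rho)\},\qquad f^{n+1}=f^n-\tau\frac{\delta F}{\delta\nu}(\nu^n,\mu^n),$$
and their analogues for $\mu^n$. The second identity comes from the proposition "MDA dual iteration" in Appendix B of [7], where it is conditional on a single-valued relative subdifferential. Assumption 3.4, with $f=f^n$, follows at once from the two identities.

**Conjugate over the feasible set.** Suppose that $h=+\infty$ outside $\mathcal K$. Then $m$ attains $h^*(f)$ because $D_h(\cdot,m)\ge0$, and $m^+$ attains $h^*(f-\tau a)$ by (1). No interiority of the iterates is needed. Since Lemma 3.7 concerns one player at a time, each player may use their own conjugate if $\mathcal C\ne\mathcal D$.

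In the next two examples, $\pi$ is a reference probability measure. We use the following observation: if some element of $\mathcal K$ attains $h^*(f-\tau a)$, then so does $m^+$, because it maximizes the same function over $\mathcal K$.

**Example A.1 (Relative entropy).** Let $h=\operatorname{KL}(\cdot\,|\,\pi)$ on $\mathcal P(\mathcal X)$ and $h=+\infty$ elsewhere. Let $\pi_g$ be the probability measure proportional to $e^g\pi$. The identity
$$\langle g,\rho\rangle-h(\rho)=\log\langle e^g,\pi\rangle-\operatorname{KL}(\rho\,|\,\pi_g)$$
shows that $\pi_g$ attains $h^*(g)=\log\langle e^g,\pi\rangle$. The third derivative of $h^*$ is a third central moment, so Assumption 3.3 holds with $L_{h^*}=8$. For $f=\log\frac{\mathrm dm}{\mathrm d\pi}$ we have $m=\pi_f$. Hence Assumption 3.4 holds whenever the multiplicative update $\pi_{f-\tau a}$ is feasible.

**Example A.2 ($\chi^2$-divergence).** Let $h(\rho)=\frac12\int(\frac{\mathrm d\rho}{\mathrm d\pi}-1)^2\,\mathrm d\pi$ for signed measures of mass one with density in $L^2(\pi)$, and $h=+\infty$ elsewhere. Completing the square gives
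$$h^*(g)=\langle g,\pi\rangle+\tfrac12\operatorname{Var}_\pi(g),$$
attained at the density $1+g-\langle g,\pi\rangle$. Thus Assumption 3.3 holds with $L_{h^*}=0$. With $f=\frac{\mathrm dm}{\mathrm d\pi}$, Assumption 3.4 holds whenever the density $f-\tau(a-\langle a,\pi\rangle)$ is feasible.

In both examples, Appendix B of [7] chooses the feasible sets and initial data so that these updates remain feasible.

## B Assumption 3.4 cannot be omitted

**Proposition B.1.** *There are a bilinear game with a mixed Nash equilibrium and an initial pair with $\Delta\le1$ such that Assumptions 2.1–2.3, 3.2 and 3.3 hold, but the output of Algorithm 2 satisfies*
$$\operatorname{NI}(\bar\nu,\bar\mu)\ge\frac{\tau}{16\log_2^2(16/\tau)}\qquad\text{for all }N\ge1\text{ and }\tau\in(0,1].$$
*In particular, for $\tau=\Theta(N^{-1/3})$ the error is not $\mathcal O(N^{-2/3})$.*

*Proof.* Let $\mathcal X=\{\pm1,\pm2,\dots\}$. For $k\ge1$, set $p_k=\frac1{k(k+1)}$, $w_k=2^{-k}$ and $\pi(\{k\})=\pi(\{-k\})=p_k/2$. Take $h$ from Example A.2.

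For a sequence $s=(s_k)_{k\ge1}$ in $[-1,1]$, let $m_s$ be the probability measure with $\pi$-density $1\pm w_ks_k$ at $\pm k$. Let $\mathcal C=\mathcal D=\mathcal E$ be the set of all such measures, and define
$$F(m_s,m_t):=\sum_{k\ge1}p_kw_k\big(s_k-\tfrac12\big)t_k .$$
The pair $s\equiv\frac12$, $t\equiv0$ is an equilibrium.

We first check the assumptions. At $\pm k$, the two flat derivatives of $F$ equal $\pm t_k$ and $\pm(s_k-\frac12)$, and $h'(m_s)$ equals $\pm w_ks_k$. These are jointly continuous and bounded by $3$, also after centering as in [7]. The payoff is affine in each variable, so Assumptions 2.2 and 3.2 hold for every $L\ge0$. Assumption 3.3 holds by Example A.2. The Cauchy–Schwarz inequality gives Assumption 2.1 with $\alpha=4$, in either form since $h$ is quadratic. Finally,
$$D_h(m_{s'},m_s)=\frac12\sum_kp_kw_k^2(s_k'-s_k)^2\le\frac12,$$
so $\Delta\le1$.

The steps decouple across coordinates. Writing $\Pi$ for the projection onto $[-1,1]$, they read
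$$s_k^{n+1}=\Pi\Big(s_k^n-\frac\tau{w_k}t_k^n\Big),\qquad t_k^{n+1}=\Pi\Big(t_k^n+\frac\tau{w_k}\big(s_k^{n+1}-\tfrac12\big)\Big).$$
Start from $s^0=t^0\equiv1$, and choose $k$ with $\tau/8<w_k\le\tau/4$. Since $\tau/w_k\ge4$, induction gives $s_k^n=t_k^n=(-1)^n$. Thus $\bar\nu=m_{\bar s}$ with $\bar s_k\le0$.

Now compare with $\nu=m_s$ for $s\equiv\frac12$, and with $\mu=m_t$ for $t_k=-1$ and $t_j=0$ when $j\ne k$. This gives
$$\operatorname{NI}(\bar\nu,\bar\mu)\ge p_kw_k\big(\tfrac12-\bar s_k\big)\ge\frac{w_k}{2(k+1)^2}.$$
The claim follows from $w_k>\tau/8$ and $k+1<\log_2(16/\tau)$. $\square$
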